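\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[square]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\loss}{loss}

\title{Allocating Mixed Goods with Exact Envy-freeness and Pareto Optimality\\ under Small Indivisibility Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the division of a heterogeneous cake and a set of indivisible goods among $n$ agents with additive utilities.
By Weller's theorem, a cake alone can be divided into measurable pieces in a way that is envy-free (EF) and Pareto optimal (PO).
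Once indivisible goods are present, it is customary to settle for relaxations of EF.
We show that no relaxation is needed when the indivisibility ratios are small, where an agent's ratio is the portion of her total value that lies in the indivisible goods.
An allocation that is exactly EF and exactly PO exists whenever the ratios, omitting the largest one, sum to at most $1/n$, and this constant is optimal for every $n\ge2$.
In particular, it suffices that each ratio is at most $\frac{1}{n(n-1)}$.
Conversely, for every $n\ge21$ there are instances with no EF and PO allocation in which each ratio is at most $\frac{12}{n(n-16)}$ and each good is arbitrarily small.
Thus the largest common bound on the ratios that guarantees EF and PO is $\Theta(1/n^2)$, whereas for EF alone it is $1/n$.
Maximum Nash welfare can violate EF at arbitrarily small ratios; we use a leximin rule whose weights come from a bargaining fixed point.
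\end{abstract}

\section{Introduction}\label{sec:intro}
A basic result of fair division is that fairness and efficiency do not conflict when the goods are divisible.
For agents with additive utilities, some division of a cake is both \emph{envy-free} (EF), meaning that nobody prefers another agent's bundle, and \emph{Pareto optimal} (PO), meaning that nobody can be helped without hurting someone else \citep{Varian74,Weller85}.
An estate, however, rarely consists of land and money alone.
There is usually also a car or a painting, and a single such good puts the instance outside the scope of this result.

The literature on \emph{mixed goods}, initiated by \citet{Bei21}, responds by relaxing envy-freeness.
\citet{Li24} proposed that the relaxation should depend on how much indivisibility there is.
They defined the \emph{indivisibility ratio} $\alpha_i$ of agent $i$ as her value for the indivisible goods divided by her value for everything, and they allowed her to envy by a fraction of a good proportional to $\alpha_i$.
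Their guarantees approach the classical ones as the ratios tend to zero.

The ratio makes it possible to ask a sharper question.
\emph{Does the classical result remain true, with no relaxation at all, for small positive ratios? If so, how small must they be?}
For EF alone the answer is known: ratios up to $1/n$ are harmless (see Section~\ref{sec:efm}).
That guarantee is obtained by cutting the cake into pieces on whose value the agents agree, which ignores their differing tastes and is typically inefficient.
With PO, the question was open, to our knowledge, for three or more agents and every positive bound on the ratios.
The standard tools do not answer it.

\paragraph{Example}
Two agents share an indivisible good $o$ and two homogeneous divisible goods $c_1,c_2$, valued as in Table~\ref{tab:example}, where $0<\varepsilon<1$.
This is a variant of an example of \citet{Bei21}.
Consider an EF and PO allocation, in which by symmetry agent~1 holds $o$.
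Agent~2 must receive a positive fraction $t$ of $c_1$, and PO then gives her all of $c_2$.
She does not envy agent~1 only if $t\ge\varepsilon/2$.
But the product of the two utilities is maximized at $t=\frac{\varepsilon}{2}\cdot\frac{1-\varepsilon}{1+\varepsilon}$, so the allocation does not maximize Nash welfare.
Nor does it maximize any weighted sum of utilities, since both agents would gain from trading a little of $c_1$ against a fraction of $o$.
Hence, however small the ratios are, EF and PO allocations cannot be found by maximizing Nash welfare or by searching over utilitarian weights.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|cc|c}
\toprule
 & $o$ & $c_1$ & $c_2$ & $\alpha_i$\\
\midrule
$u_1(\cdot)$ & $2\varepsilon$ & $1+\varepsilon$ & $1$ & $<\varepsilon$\\
$u_2(\cdot)$ & $2\varepsilon$ & $1$ & $1+\varepsilon$ & $<\varepsilon$\\
\bottomrule
\end{tabular}
\caption{The standard rules fail at arbitrarily small ratios.}
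\label{tab:example}
\end{table}

\subsection{Main Results}
We show that the classical result does survive, and we determine how far.
Unless stated otherwise, utilities are additive and non-negative.
As in Weller's theorem, pieces of cake are measurable sets.

In Section~\ref{sec:existence}, we prove that an EF and PO allocation exists whenever
\begin{equation}\label{eq:condition}
\sum_{i=1}^n\alpha_i-\max_i\alpha_i\le\frac1n .
\end{equation}
This holds, for instance, if every ratio is at most $\frac1{n(n-1)}$.
There is no restriction on the number of goods or on the agents' densities over the cake, which may vanish in places.
The proof assigns each agent a \emph{doubling share}, which depends only on the cake and the ratios.
We show that whenever all agents can receive their shares, the leximin allocation weighted by these shares is exactly EF, and that (\ref{eq:condition}) makes the shares attainable.
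The key step is that the shares bound the rate at which cake can be exchanged between any two agents, simultaneously for all assignments of the indivisible goods.

In Section~\ref{sec:impossibility}, we show that this result is tight in two senses.
First, the constant $1/n$ in (\ref{eq:condition}) cannot be increased for any $n\ge2$.
Second, let $\alpha^*(n)$ be the supremum of all $a\le1$ such that every $n$-agent instance with ratios at most $a$ has an EF and PO allocation.
We obtain
\[
\frac{1}{n(n-1)}\;\le\;\alpha^*(n)\;\le\;\frac{12}{n(n-16)}\qquad(n\ge21).
\]
Requiring efficiency therefore lowers the tolerable ratio from $1/n$ to $\Theta(1/n^2)$.
In the instances behind the upper bound, each single good is arbitrarily small.
So the indivisibility ratio cannot be replaced by the value of the largest good, which is the quantity that ``up to one good'' notions control.

In Section~\ref{sec:extension}, we extend the existence result, under an analogous smallness condition, to indivisible chores and to superadditive utilities over the items.
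We show that it fails for submodular utilities at every positive ratio, and we note what our results imply for envy-freeness for mixed goods (EFM).
Our positive results concern existence, and we do not claim an efficient algorithm.

\subsection{Related Work}
For divisible goods, EF and PO are achieved by a competitive equilibrium from equal incomes \citep{Varian74,Weller85} and by maximizing Nash welfare \citep{SS19}.
For indivisible goods, maximum Nash welfare gives PO and envy-freeness up to one good \citep{Caragiannis19}.

For mixed goods, \citet{Bei21} proved that EFM allocations exist, and \citet{Aziz25} extended this to indivisible chores.
\citet{Bei21} also showed that a weak form of EFM is incompatible with fractional Pareto optimality, and asked whether it is compatible with PO.
For general additive utilities, PO is known to be compatible with envy-freeness up to one indivisible good \citep{Caragiannis19,NS23}, with proportionality up to an $\alpha_i$-fraction of a good, and, for two agents, with envy-freeness up to such a fraction \citep{Li24}.
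Stronger guarantees hold for binary linear or identical utilities \citep{NS23}.
See \citet{Liu24} for a survey.

When the only divisible good is money and there is enough of it, EF and PO allocations exist if each agent takes one object \citep{Svensson83,ADG91} or if utilities are quasi-linear \citep{Bevia98}, but not for general preferences \citep{Tadenuma96}.
\citet{HS19} and \citet{Brustle20} bound the amount of money needed for EF.
Closest in spirit to our argument is the result of \citet{Aziz21} that, for superadditive utilities, payments that equalize utilities make a welfare-maximizing allocation EF.
Money supplies a common scale on which to equalize.
A heterogeneous cake has no such scale, because its exchange rates change with the assignment of the goods, and our main task is to construct one.

We borrow two further ideas.
The equations defining our shares are the stationary equilibrium conditions of alternating-offers bargaining \citep{Rubinstein82} with $n$ players and discount factor $1/2$; see \citet{TL89} and \citet{KV10}.
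Lemma~\ref{lem:submodular} is an instance of the conjugacy between submodular and supermodular functions \citep{Murota03}.
We prove what we need of both.

\section{Preliminaries}\label{sec:prelim}
Let $N=\{1,\dots,n\}$ be the set of $n\ge2$ agents, $M$ a finite set of indivisible goods, and $C$ the \emph{cake}, a bounded interval.
Agent $i$ has a value $u_i(o)\ge0$ for each $o\in M$ and an integrable density $f_i\ge0$ on $C$.
For $M'\subseteq M$ and measurable $C'\subseteq C$, her utility is $u_i(M'\cup C')=\sum_{o\in M'}u_i(o)+\int_{C'}f_i$.
An \emph{allocation} $\A=(A_1,\dots,A_n)$ consists of bundles $A_i=M_i\cup C_i$, where the sets $M_i$ partition $M$ and the measurable sets $C_i$ partition $C$.\footnote{If the densities are piecewise constant, as with finitely many homogeneous divisible goods, the pieces can be replaced by finite unions of intervals without changing any agent's value for any bundle.}
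We write $U_i=u_i(A_i)$.
Except in examples, we normalize $u_i(M\cup C)=1$.

\begin{definition}[EF \& PO]
An allocation $\A$ is
\begin{itemize}
\item \emph{envy-free (EF)} if $u_i(A_i)\ge u_i(A_j)$ for all $i,j\in N$;
\item \emph{Pareto optimal (PO)} if no allocation gives every agent at least as much utility and some agent strictly more.
\end{itemize}
\end{definition}

\begin{definition}[Indivisibility Ratio, \citealp{Li24}]
The \emph{indivisibility ratio} of agent $i$ is $\alpha_i=u_i(M)/u_i(M\cup C)$. We write $\alpha=(\alpha_1,\dots,\alpha_n)$.
\end{definition}

\begin{definition}[Weighted Leximin]
Let $w\in\R^n_{>0}$. An allocation is \emph{$w$-leximin} if it maximizes the smallest of the numbers $U_i/w_i$, subject to that the second smallest, and so on.
\end{definition}

We use two classical theorems.
The first says that the vectors $(u_1(C_1),\dots,u_n(C_n))$, taken over all measurable partitions of $C$, form a compact convex set \citep{DS61}.
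Since $M$ is finite, it follows that $w$-leximin allocations exist, and they are clearly PO.
It also follows that
\[
K=\{x\in\R^n:\text{some partition of $C$ has $u_i(C_i)\ge x_i$ for all $i$}\}
\]
is closed, convex and downward closed.
Points of $K$ may have negative coordinates.
The second is the KKM lemma \citep{KKM29}: if $S_1,\dots,S_n$ are closed subsets of the simplex $\Delta=\{x\in\R^n_{\ge0}:\sum_ix_i=1\}$, and each $x\in\Delta$ lies in some $S_i$ with $x_i>0$, then the sets have a common point.

We write $e_i$ for the $i$-th unit vector, $x_{-j}$ for $x$ without its $j$-th coordinate, and $\vee,\wedge$ for the coordinatewise maximum and minimum.

\section{Existence of EF and PO Allocations}\label{sec:existence}
In this section, we prove our main result.
We first describe the allocation rule and then analyze it.

\begin{theorem}\label{thm:main}
If $\sum_i\alpha_i-\max_i\alpha_i\le 1/n$, then an EF and PO allocation exists.
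In particular, one exists if $\alpha_i\le\frac1{n(n-1)}$ for all $i\in N$.
\end{theorem}

\subsection{The Rule}
Imagine that every agent is handed a private copy of all the indivisible goods, so that only the cake is contested.
The achievable utility levels then form the convex set $K+\alpha$.
We look for levels at which each agent can exactly double her own utility while all the others keep theirs.

\begin{definition}[Doubling Shares]\label{def:shares}
A vector $w\in\R^n_{>0}$ is a vector of \emph{doubling shares} if, with $L=w-\alpha$,
\begin{equation}\label{eq:shares}
\max\{s\in\R: L+se_i\in K\}=w_i\qquad\text{for every }i\in N.
\end{equation}
\end{definition}

The rule is to \emph{choose doubling shares $w$ and return a $w$-leximin allocation of the actual goods}.
The next lemma shows that it is well defined.

\begin{lemma}\label{lem:shares}
Every instance has a vector of doubling shares.
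\end{lemma}

\begin{proof}
The set $K+\alpha$ contains every $e_i$, and hence $(1/n,\dots,1/n)$.
Being downward closed, it contains $0$ in its interior.
Its gauge $\gamma(x)=\inf\{r>0:x/r\in K+\alpha\}$ is therefore finite, convex, continuous, positively homogeneous and nondecreasing, and $\gamma(x)\le1$ if and only if $x\in K+\alpha$.
Moreover, $\gamma(x)\ge\max_ix_i$, because no coordinate exceeds $1$ on $K+\alpha$.

For $x\in\Delta$ let $g_i(x)=\gamma(x+x_ie_i)$, and let $S_i$ be the closed set on which $g_i=\max_kg_k$.
If $x_k=0$, then $g_k(x)=\gamma(x)\le g_i(x)$ for all $i$.
Hence the maximum is always attained by some $i$ with $x_i>0$.
By the KKM lemma, there is $x\in\Delta$ at which all $g_i(x)$ are equal.
Let $w$ be the positive multiple of $x$ for which $\gamma(w+w_ie_i)=1$ for all $i$.

The average of the points $w+w_ie_i$ is $(1+\frac1n)w$, so $\gamma(w)\le\frac n{n+1}<1$.
In particular, every $w_i$ is positive.
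The convex function $s\mapsto\gamma(w+se_i)$ is below $1$ at $s=0$ and equals $1$ at $s=w_i$, so it exceeds $1$ for $s>w_i$.
This is (\ref{eq:shares}).
\end{proof}

\subsection{Analysis}
Fix doubling shares $w$ and let $L=w-\alpha$.
Theorem~\ref{thm:main} will follow from the next statement, which makes no assumption on the ratios.

\begin{theorem}\label{thm:leximin}
If some allocation gives every agent $i$ utility at least $w_i$, then every $w$-leximin allocation is EF and PO.
\end{theorem}

To prove it, we study how much cake is left for one agent after the demands of the others are met.
For $j\in N$ and $x\in\R^{N\setminus\{j\}}$, let
\[
F_j(x)=\max\{y_j: y\in K,\ y_{-j}=x\},
\]
with $F_j(x)=-\infty$ if there is no such $y$.
The function $F_j$ is concave and nonincreasing, and it is non-negative wherever it is finite.
We first show that it is submodular.
In words, meeting an extra demand of one agent costs $j$ more when the other agents demand more.

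\begin{lemma}\label{lem:submodular}
If $F_j(x\vee y)$ is finite, then $F_j(x)+F_j(y)\ge F_j(x\vee y)+F_j(x\wedge y)$.
\end{lemma}

\begin{proof}
Let $\Lambda=\{\lambda\in\R^n_{\ge0}:\lambda_j=1\}$. For $\lambda\in\Lambda$ put
\[
P(\lambda)=\max_{t\in K}\lambda\cdot t=\int_C\max_k\lambda_kf_k,
\qquad
D(\lambda,x)=P(\lambda)-\sum_{k\ne j}\lambda_kx_k .
\]
Clearly $D(\lambda,x)\ge F_j(x)$.
We claim that $F_j(x)=\inf_{\lambda\in\Lambda}D(\lambda,x)$ whenever $F_j(x)$ is finite.
For $r>F_j(x)$, the point obtained from $x$ by inserting $r$ as the $j$-th coordinate is strictly separated from $K$ by a linear functional $\lambda$.
We have $\lambda\ge0$ because $K$ is downward closed, and $\lambda_j>0$ because inserting $F_j(x)$ instead gives a point of $K$.
After scaling to $\lambda_j=1$, the separation says $D(\lambda,x)<r$, which proves the claim.

Now take $\lambda,\nu\in\Lambda$.
At each point of the cake, the integrand of $P(\lambda\vee\nu)$ is the larger of the integrands of $P(\lambda)$ and $P(\nu)$, and the integrand of $P(\lambda\wedge\nu)$ is at most the smaller.
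Thus $P(\lambda)+P(\nu)\ge P(\lambda\vee\nu)+P(\lambda\wedge\nu)$.
By the rearrangement inequality,
\[
\lambda_kx_k+\nu_ky_k\le(\lambda_k\vee\nu_k)(x_k\vee y_k)+(\lambda_k\wedge\nu_k)(x_k\wedge y_k)\qquad(k\neq j).
\]
Therefore
\[
D(\lambda,x)+D(\nu,y)\ge D(\lambda\vee\nu,x\vee y)+D(\lambda\wedge\nu,x\wedge y)\ge F_j(x\vee y)+F_j(x\wedge y).
\]
Taking the infimum over $\lambda$ and $\nu$ completes the proof.
\end{proof}

The next lemma is the key step.
Starting from \emph{any} demands above $L$, if the cake can supply agent $i$ with an additional $\rho>1$ times her share, then it can instead supply agent $j$ with $\rho$ times hers.

\begin{lemma}\label{lem:exchange}
Let $i\ne j$, $z\ge L_{-j}$ and $s>w_i$. If $F_j(z+se_i)$ is finite, then
\[
\frac{F_j(z)}{w_j}\ge\frac{s}{w_i}.
\]
\end{lemma}

\begin{proof}
Write $F=F_j$.
All points at which we evaluate $F$ lie below $z+se_i$, so all values are finite.
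The function $h(r)=F(L_{-j})-F(L_{-j}+re_i)$ is convex on $[0,s]$, and $h(0)=0$.
By (\ref{eq:shares}) for agent $j$, we have $F(L_{-j})=L_j+w_j$.
By (\ref{eq:shares}) for agent $i$, if $w_i<r\le s$ then $L+re_i\notin K$, that is, $F(L_{-j}+re_i)<L_j$.
Hence $h(r)>w_j$, and convexity gives $h(s)\ge\frac srh(r)>\frac srw_j$.
Letting $r$ decrease to $w_i$ yields $h(s)\ge sw_j/w_i$.

Let $y$ be the vector $L_{-j}$ with its $i$-th coordinate raised to $z_i$. Then
\[
h(s)\le F(y)-F(y+se_i)\le F(z)-F(z+se_i)\le F(z).
\]
The first inequality is concavity of $F$ in the direction $e_i$.
The second is Lemma~\ref{lem:submodular} for the points $y+se_i$ and $z$, whose maximum is $z+se_i$ and whose minimum is $y$.
The third holds because finite values of $F$ are non-negative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:leximin}]
Let $\A$ be $w$-leximin.
It is PO, and by assumption $U_k\ge w_k$ for all $k$.
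Put $t_k=u_k(C_k)$.
Then $t\in K$, and $t\ge L$ because $u_k(M_k)\le\alpha_k$.
Suppose that agent $i$ envies agent $j$, so that
\[
s:=u_i(A_j)>U_i\ge w_i .
\]

We first show that $U_j/w_j\le U_i/w_i$.
The point $L+(t_i-L_i)e_i$ lies below $t$, so (\ref{eq:shares}) gives $t_i\le L_i+w_i=2w_i-\alpha_i$.
Hence
\[
U_i+u_i(M_j)=t_i+u_i(M_i)+u_i(M_j)\le t_i+\alpha_i\le2w_i ,
\]
and so $u_i(M_j)\le w_i<s$.
It follows that $u_i(C_j)>0$, so $C_j$ contains a piece of positive value to $i$ and arbitrarily small value to $j$.
If $U_j/w_j>U_i/w_i$, moving such a piece to $i$ would improve $\A$ in the leximin order.

We next show the opposite inequality.
Consider giving $M_j$ to agent $i$ and dividing the cake anew.
To keep their utilities, the agents other than $j$ need the following values from the cake:
\[
z_i=U_i-u_i(M_i\cup M_j),\qquad z_k=t_k\quad(k\ne i,j).
\]
Since $\A$ is PO, $F_j(z)\le U_j$.
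We have $z_i\ge w_i-\alpha_i$, so $z\ge L_{-j}$.
We also have $z_i+s\le t_i+u_i(C_j)$, so the demands $z+se_i$ are met by giving $C_i\cup C_j$ to agent $i$ and $C_k$ to each $k\ne i,j$.
Lemma~\ref{lem:exchange} now yields
\[
\frac{U_j}{w_j}\ge\frac{F_j(z)}{w_j}\ge\frac{s}{w_i}>\frac{U_i}{w_i},
\]
a contradiction.
\end{proof}

It remains to show that the shares are attainable without the imaginary copies.
For this we need the goods to be small relative to the shares, so we bound the shares from below.
Let $\theta_j=\alpha_j/w_j$.

\begin{lemma}\label{lem:lower}
For every agent $i$,
\[
w_i\Bigl(n+1-\sum_{j\ne i}\min\{\theta_j,1\}\Bigr)\ge1 .
\]
In particular, $w_i\ge\frac1{n+1}$.
\end{lemma}

\begin{proof}
Let $(X_1,\dots,X_n)$ be a partition of the cake witnessing $L+w_ie_i\in K$.
By the maximality in (\ref{eq:shares}), $u_i(X_i)=2w_i-\alpha_i$.
Let $j\ne i$ and suppose that $u_i(X_j)>0$.
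Put $s=w_i+u_i(X_j)$.
Moving $X_j$ to agent $i$ shows that $F_j(L_{-j}+se_i)$ is finite.
Since $F_j(L_{-j})=2w_j-\alpha_j$, Lemma~\ref{lem:exchange} gives $2-\theta_j\ge s/w_i$, that is, $u_i(X_j)\le(1-\theta_j)w_i$.
Thus $u_i(X_j)\le(1-\min\{\theta_j,1\})w_i$, and this is also true if $u_i(X_j)=0$.
Substituting into $1=\alpha_i+u_i(X_i)+\sum_{j\ne i}u_i(X_j)$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We claim that some agent $k$ satisfies $\sum_{j\ne k}\theta_j\le1$.
If not, then $\sum_{j\ne i}\min\{\theta_j,1\}\ge1$ for every $i$, and Lemma~\ref{lem:lower} gives $w_i\ge1/n$ for every $i$.
But then an agent $k$ with the largest ratio has $\sum_{j\ne k}\theta_j\le n\sum_{j\ne k}\alpha_j\le1$, a contradiction.

For such an agent $k$, the point $L+\sum_{j\ne k}\theta_jw_je_j$ is a convex combination of $L$ and the points $L+w_je_j$, so it lies in $K$.
Its coordinates are $w_j$ for $j\ne k$ and $w_k-\alpha_k$ for $k$.
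Divide the cake accordingly and give all of $M$ to agent $k$.
Every agent receives at least her share, so Theorem~\ref{thm:leximin} applies.
\end{proof}

With $M=\emptyset$, we recover the existence of an EF and PO division of a cake.

\section{Impossibility Results}\label{sec:impossibility}
We first observe that the constant in Theorem~\ref{thm:main} is exact.

\begin{theorem}\label{thm:constant}
For every $n\ge2$ and every $a\in(\frac1n,1)$, there is an instance with $\sum_i\alpha_i-\max_i\alpha_i=a$ and no EF allocation.
\end{theorem}

\begin{proof}
Take a homogeneous cake and one indivisible good, worth $a$ to agents 1 and 2 and nothing to the others.
In an EF allocation, the $n-1$ agents without the good receive equal fractions of the cake.
One of them is agent 1 or agent 2.
Her utility is at most $\frac{1-a}{n-1}<a$, so she envies the holder of the good.
\end{proof}

This example concentrates the indivisibility on two agents and has nothing to do with efficiency.
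It leaves open whether EF and PO can be achieved whenever \emph{every} ratio is at most $1/n$, as EF alone can.
The main result of this section is that the ratios must be smaller by a factor of order $n$.

\begin{theorem}\label{thm:lower}
For every $n\ge21$ and every $\eta>0$, there is an instance with no EF and PO allocation in which $\alpha_i\le\frac{12}{n(n-16)}$ for all $i$, each good is worth at most an $\eta$-fraction of each agent's total utility, and all densities are positive and piecewise constant.
\end{theorem}

\begin{corollary}
$\alpha^*(n)=\Theta(1/n^2)$.
\end{corollary}

\subsection{The Construction}
The idea is to make many small goods move together.
A ring of \emph{locks} ensures that the goods can be assigned efficiently in only two patterns.
Each agent values only a few of the goods, but switching patterns displaces enough cake to replace almost the entire bundle of one agent, the \emph{broker}.
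In either pattern, the envy constraints through the broker force one of two \emph{sensors} to be better off than the other.
That inequality makes the opposite pattern strictly more efficient.

We do not normalize utilities in this section.
Each good will have a \emph{size}, the size of a piece of cake is its length, and $|S|$ denotes the total size of a bundle $S$.
Let $q=\lfloor(n-1)/4\rfloor\ge5$.
Indices $k$ are taken modulo $2q$.

\paragraph{Agents}
There are $2q$ \emph{locks} $\ell_k$, $2q$ \emph{carriers} $r_k$, and a \emph{broker} $b$.
The remaining agents, at most three, are \emph{idle}.
The carriers $r_1$ and $r_2$ are the \emph{sensors}.
The $q$ \emph{left} carriers are $r_2$ and the $r_k$ with odd $k\ne1$.
The $q$ \emph{right} carriers are $r_1$ and the $r_k$ with even $k\ne2$.

\paragraph{Goods}
The goods form disjoint blocks $G_k$ of size $2$ and $H_k$ of size $1$.
Each block has at least two goods, all of size in $(0,\eta)$.
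Let $T_k=H_{k-1}\cup G_k\cup H_k$.
We choose the sizes so that the only subsets of $T_k$ of size $2$ are $G_k$ and $H_{k-1}\cup H_k$.
Almost every choice with the prescribed block sizes works, because the size of a set that is not a union of blocks is a nonconstant affine function of the choice.
Fix $\mu\in(0,1]$ such that the size of every other subset of every $T_k$ differs from $2$ by at least $\mu$.
In particular, every good has size at least $\mu$.
Put
\[
\kappa=\mu/10,\qquad B=2q-4+2\kappa>6 .
\]
In the \emph{odd pattern}, for odd $k$ the carrier $r_k$ holds $G_k$ and the lock $\ell_k$ holds $H_{k-1}\cup H_k$, while for even $k$ the lock $\ell_k$ holds $G_k$.
The \emph{even pattern} is the same with the parities exchanged.

\paragraph{Cake}
The cake has three parts $X,Y,Z$, with $|X|=|Y|=qB-2+\kappa$.
We call $X$ the \emph{side} of the left carriers and $Y$ the side of the right carriers.
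They contain intervals $X_0\subset X$ and $Y_0\subset Y$ of length $B-1$.
The part $Z$ consists of a private region of length $B-2$ for each lock and one of length $B$ for each idle agent.
Thus $|C|=nB-6q$ and $|M\cup C|=nB$.

\paragraph{Utilities}
Let $\delta>0$ be sufficiently small in terms of $n$ and the sizes of the goods.
The constants in $O(\cdot)$ below depend only on these data, and not on $\delta$ or on the allocation.

Each agent has density $1$ on the region listed in Table~\ref{tab:construction}.
Each sensor has density $1-\delta^2$ on the rest of her side.
All other densities are $1-\delta$, and we call cake \emph{misplaced} if its holder has density $1-\delta$ on it.
An agent values each of her \emph{primary} goods at its size, except that the broker values hers at $1+\kappa\delta$ times their size.
An agent values each of her \emph{secondary} goods at $1-2\delta$ times its size, and all other goods at $0$.

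\begin{table}[ht]
\centering
\begin{tabular}{l|ccc}
\toprule
Agent & Density $1$ on & Primary goods & Secondary goods\\
\midrule
lock $\ell_k$ & her private region & $T_k$ & none\\
carrier $r_k$, $k\ne1,2$ & her side & $G_k$ & $T_{k+1}$\\
sensor $r_1$ & $Y_0$ & $G_1$ & $T_2$\\
sensor $r_2$ & $X_0$ & $G_2$ & $T_3$\\
broker $b$ & $X\cup Y$ & $G_1\cup G_2$ & none\\
idle agent & her private region & none & $G_1$\\
\bottomrule
\end{tabular}
\caption{The instance of Theorem~\ref{thm:lower}.}
\label{tab:construction}
\end{table}

Every agent has $u_i(M)\le6$.
Since $6q\le\frac32n$ and $q\ge\frac{n-4}4$, she also has
\begin{equation}\label{eq:cakevalue}
u_i(C)\ge(1-\delta)\,n\bigl(B-\tfrac32\bigr)\ge n(B-2)\ge\frac{n(n-16)}2 .
\end{equation}
This gives the bounds on the ratios and on the single goods stated in Theorem~\ref{thm:lower}.

\subsection{Analysis}
Suppose that $\A$ is EF and PO.
We determine its structure in five claims and then find a Pareto improvement.

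\begin{claim}\label{clm:primary}
Every good is held by an agent for whom it is primary.
\end{claim}

\begin{proof}
Suppose that $o\in T_k$ is held by an agent for whom it is not primary.
By EF and (\ref{eq:cakevalue}), the lock $\ell_k$ has utility at least $B-2>4$.
Her goods are worth at most $4-|o|$ to her, so she holds cake of length more than $|o|$.
Let her exchange cake of length $(1-\delta)|o|$ for $o$.
She gains, and so does the holder of $o$, because $(1-\delta)^2>1-2\delta$.
This contradicts PO.
\end{proof}

\begin{claim}\label{clm:sizes}
Every agent $i$ has $|A_i|=B+O(\delta)$ and $U_i=B+O(\delta)$.
\end{claim}

\begin{proof}
By Claim~\ref{clm:primary}, $U_i=|A_i|+O(\delta)$.
Write $i\to j$ if every primary good of $j$ is primary or secondary for $i$.
In that case $U_i\ge u_i(A_j)\ge(1-2\delta)|A_j|$, so $|A_i|\ge|A_j|-O(\delta)$.
We have $r_k\to\ell_{k+1}\to r_{k+1}$ for all $k$, and $r_1$ has arcs to and from the broker and each idle agent.
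The graph is thus strongly connected, so all bundle sizes agree up to $O(\delta)$.
Their average is $B$.
\end{proof}

Define the \emph{loss} of an allocation as $nB$ minus the sum of the utilities.
Each good and each piece of cake contributes its size minus its value to its holder.
Since $\A$ is PO,
\begin{equation}\label{eq:po}
\loss(\A)\le\loss(\A')\quad\text{whenever $\A'$ gives utility $U_i$ to every agent $i\ne b$.}
\end{equation}

\begin{claim}\label{clm:loss}
$\loss(\A)\le O(\delta^2)$.
\end{claim}

\begin{proof}
Assign the goods in the odd pattern, and give each private region to its owner.
Fill the bundle of each carrier up to size $B$ with cake from her side.
This uses length $qB-2(q-1)$ of $X$ and $qB-2$ of $Y$.
Give the rest, which has length $B$, to the broker.
No cake is misplaced, so the loss is $O(\delta^2)$ and every utility is $B+O(\delta^2)$.

By Claim~\ref{clm:sizes}, we can now bring each $i\ne b$ to utility exactly $U_i$ by moving cake of length $O(\delta)$ between her and the broker.
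All densities lie in $[1-\delta,1]$, so the loss changes by $O(\delta^2)$.
The claim follows from (\ref{eq:po}).
\end{proof}

Let $W$ be the length of the misplaced cake in $\A$.
By Claim~\ref{clm:primary}, $\loss(\A)\ge\delta W-\kappa\delta|M_b|$, and hence
\begin{equation}\label{eq:W}
W\le\kappa|M_b|+O(\delta)\le4\kappa+O(\delta).
\end{equation}
From here on we make no use of the secondary values, beyond their being non-negative.
Apart from them, the instance is symmetric under the map that exchanges $X$ with $Y$ and sends $\ell_k,r_k,G_k,H_k$ to $\ell_{3-k},r_{3-k},G_{3-k},H_{2-k}$.
This map exchanges the two patterns, so it will suffice to treat the odd one.

\begin{claim}\label{clm:pattern}
The goods are assigned in one of the two patterns, and $W=O(\delta)$.
\end{claim}

\begin{proof}
Cake that a lock holds outside her region is misplaced, and so is any part of her region that others hold.
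Her cake therefore has length within $W$ of $B-2$.
By Claim~\ref{clm:sizes} and (\ref{eq:W}), the size of her goods is within $4\kappa+O(\delta)<\mu$ of $2$.
Thus each $\ell_k$ holds exactly $G_k$ or exactly $H_{k-1}\cup H_k$.
The block $H_k$ is primary only for $\ell_k$ and $\ell_{k+1}$, so exactly one of these two locks holds $H$-blocks.
By symmetry, assume that the odd locks do.

By Claim~\ref{clm:primary}, the goods then follow the odd pattern, except that the broker may hold a subset $M_b$ of $G_1$ in place of $r_1$.
The right carriers together hold goods of size $2-|M_b|$, so they hold cake of length
\begin{equation}\label{eq:right}
qB-2+|M_b|+O(\delta)=|Y|-\kappa+|M_b|+O(\delta).
\end{equation}
Whatever they hold outside $Y$ is misplaced.
With (\ref{eq:W}), this gives $|M_b|-\kappa\le4\kappa+O(\delta)$, so $|M_b|<\mu$.
Hence $M_b=\emptyset$, and (\ref{eq:W}) gives $W=O(\delta)$.
\end{proof}

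We assume from now on that the pattern is odd.
Then $r_1$ holds $G_1$, while $r_2$ and the broker hold no goods.

\begin{claim}\label{clm:order}
$U_{r_2}>U_{r_1}$.
\end{claim}

\begin{proof}
The broker values $G_1$ at $2+2\kappa\delta$, and $r_1$ holds at most length $W$ of $Z$.
Since the broker does not envy $r_1$,
\[
U_b\ge|A_{r_1}|+2\kappa\delta-\delta W\ge U_{r_1}+2\kappa\delta-O(\delta^2).
\]
By (\ref{eq:right}) and Claim~\ref{clm:pattern}, the right carriers hold all of $Y$ except for length $\kappa+O(\delta)$.
The broker holds at most length $W$ of $Z$, so at most length $\kappa+O(\delta)$ of her bundle lies outside $X$.
On $X$, the density of $r_2$ is at least $1-\delta^2$.
Since $r_2$ does not envy the broker,
\[
U_{r_2}\ge|A_b|-\kappa\delta-O(\delta^2)\ge U_b-\kappa\delta-O(\delta^2).
\]
Adding the two inequalities gives $U_{r_2}-U_{r_1}\ge\kappa\delta-O(\delta^2)>0$.
\end{proof}

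\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $W_0$ be the length of the misplaced cake in $\A$ that lies in $Z$ or is held by a lock or an idle agent.
Let $z\le W$ be the length of $Z$ held by $r_2$, and define the strictly increasing function
\[
\psi(y)=\frac{\delta^2}{1-\delta^2}\bigl(y-(1-\delta)z-(B-1)\bigr).
\]
The sensor $r_2$ obtains utility at least $U_{r_2}-(1-\delta)z-(B-1)$ from $(X\cup Y)\setminus X_0$, where her density is at most $1-\delta^2$.
This cake contributes at least $\psi(U_{r_2})$ to the loss and is not counted in $W_0$.
As $M_b=\emptyset$, nothing contributes negatively.
Hence
\[
\loss(\A)\ge\delta W_0+\psi(U_{r_2}).
\]

We now build an allocation $\A'$ in which every $i\ne b$ has utility exactly $U_i$.
Assign the goods in the even pattern.
Divide $Z$ as in $\A$, except that the two sensors exchange their parts of $Z$.
Divide $X\cup Y$ in the following order.
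\begin{itemize}
\item Each lock and each idle agent receives a piece of $X\setminus X_0$ as long as her part of $X\cup Y$ in $\A$.
Her utility is unchanged, and the total length used is at most $W$.
\item The sensor $r_2$, who now holds $G_2$, reaches $U_{r_2}$ with a piece of $X_0$ of length $B-2+O(\delta)<|X_0|$.
\item The sensor $r_1$, who now holds no goods, reaches $U_{r_1}$ with all of $Y_0$ and a piece of $Y\setminus Y_0$ of length $1+O(\delta)$.
This last piece contributes exactly $\psi(U_{r_1})$ to the loss.
\item Every other carrier reaches her utility in $\A$ with cake from her side, and the broker receives the rest.
\end{itemize}
By Claims~\ref{clm:sizes} and~\ref{clm:pattern}, the agents other than the broker use length $qB-2+O(\delta)<|X|$ of $X$ and length $qB-2(q-1)+O(\delta)<|Y|$ of $Y$.
So $\A'$ is well defined.
Its misplaced cake has length exactly $W_0$, and Claim~\ref{clm:order} gives
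\[
\loss(\A')=\delta W_0+\psi(U_{r_1})<\delta W_0+\psi(U_{r_2})\le\loss(\A).
\]
This contradicts (\ref{eq:po}).
\end{proof}

\section{Extensions and Relation with EFM}\label{sec:extension}
We now examine which utilities over the indivisible items the existence result can accommodate, and then relate our results to EFM.
In the next two subsections, $u_i(M'\cup C')=u_i(M')+\int_{C'}f_i$ with $f_i\ge0$ and $u_i(\emptyset)=0$, but $u_i$ need not be additive or non-negative on $M$.
All items must still be allocated.

\subsection{Chores and Superadditive Utilities}
Call $u_i$ \emph{superadditive} if $u_i(S\cup T)\ge u_i(S)+u_i(T)$ for all disjoint $S,T\subseteq M$.
This covers complementary goods as well as additive mixtures of goods and chores.

\begin{theorem}\label{thm:super}
Suppose that every $u_i$ is superadditive and is normalized so that $\alpha_i+u_i(C)=1$, where now $\alpha_i=\max_{S\subseteq M}u_i(S)$.
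If some partition $(S_1,\dots,S_n)$ of $M$ satisfies
\[
\sum_{i\in N}\bigl(\alpha_i-u_i(S_i)\bigr)\le\frac1{n+1},
\]
then an EF and PO allocation exists.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:shares}, \ref{lem:submodular}, \ref{lem:exchange} and~\ref{lem:lower} involve only the cake and the vector $\alpha\ge0$, so they are unaffected.
The proof of Theorem~\ref{thm:leximin} uses only three facts about the items: $u_k(\emptyset)=0$, $u_k(S)\le\alpha_k$ for all $S\subseteq M$, and $u_i(M_i)+u_i(M_j)\le u_i(M_i\cup M_j)$.
That theorem therefore remains valid.

Let $\pi_i=(\alpha_i-u_i(S_i))/w_i\ge0$.
Since $w_i\ge\frac1{n+1}$, we have $\sum_i\pi_i\le1$, and so $L+\sum_i\pi_iw_ie_i\in K$.
The $i$-th coordinate of this point is $w_i-u_i(S_i)$.
Dividing the cake accordingly and giving $S_i$ to agent $i$ provides every agent with her share.
\end{proof}

For example, suppose that all items are additive chores and that all agents value the cake positively.
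Then $\alpha=0$, and it is enough that \emph{one} agent's total cost for the chores is at most $\frac1{n+1}$ times her value for the cake.

\subsection{Submodular Utilities}
When the goods have diminishing marginal values, no positive bound on the ratios suffices.

\begin{theorem}\label{thm:submodular}
For every $a>0$, there is a two-agent instance with monotone submodular utilities over the goods, ratios at most $a$, and no EF and PO allocation.
\end{theorem}

\begin{proof}
There are four goods.
Both agents value single goods at $10$, sets of three or four goods at $20$, and pairs at $15$, except as shown below.
\begin{center}
\begin{tabular}{ccccc}
\toprule
 & $\{o_1,o_2\}$ & $\{o_3,o_4\}$ & $\{o_1,o_3\}$ & $\{o_2,o_4\}$\\
\midrule
$u_1(\cdot)$ & 17 & 20 & 19 & 15\\
$u_2(\cdot)$ & 15 & 19 & 20 & 17\\
\bottomrule
\end{tabular}
\end{center}
The successive marginal values lie in $\{10\}$, $[5,10]$, $[0,5]$ and $\{0\}$, so the utilities are monotone and submodular.
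The cake has two parts $X_1,X_2$, each of length $T=\max\{100,20/a\}$.
Agent $i$ has density $1$ on $X_i$ and $1-\delta$ on the other part, where $\delta$ is small in terms of $T$.

Suppose that $\A$ is EF and PO.
By EF, each agent holds cake of length at least $50$.
The values of the two agents for their own goods sum to $36$ if $M_1$ is $\{o_1,o_2\}$ or $\{o_1,o_3\}$, and to at most $35$ otherwise.
In the latter case, switch to $M_1=\{o_1,o_2\}$ and move cake of length at most $21$ to restore the utility of agent~1.
Agent~2 gains at least $1-O(\delta)$, contradicting PO.
Exchanging the agents and exchanging $o_1$ with $o_4$ is a symmetry, so we may assume $M_1=\{o_1,o_2\}$.

As agent~1 does not envy agent~2, her cake has length at least $T+\frac32-O(\delta)$.
She thus holds length at least $1.4$ of $X_2$, and by PO almost all of $X_1$.
Now switch to $M_1=\{o_1,o_3\}$, so that agent~1 gains $2$ and agent~2 loses $2$.
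Let agent~1 hand over length $1.4$ of $X_2$ and length $0.6/(1-\delta)$ of $X_1$.
This is worth exactly $2$ to agent~2 and $2-0.8\delta+O(\delta^2)<2$ to agent~1, again contradicting PO.
\end{proof}

\subsection{Connections to EFM}\label{sec:efm}
We return to additive goods.
An allocation is \emph{weak EFM} if, whenever $i$ envies $j$, we have $u_i(C_j)=0$ and the envy disappears after removing one good from $M_j$.
Such allocations always exist \citep{Bei21}.
The following fact is essentially contained in the proof by \citet{Li24} that EFM implies EF$n\alpha$.

\begin{observation}\label{obs:efm}
If $\alpha_i\le1/n$ for all $i$, then every weak EFM allocation is EF.
\end{observation}

\begin{proof}
Suppose that $i$ envies someone.
The bundles she envies are together worth at most $\alpha_i$ to her, so $U_i<\alpha_i$.
Each of the at most $n-1$ other bundles is worth at most $U_i$.
Hence $1\le\alpha_i+(n-1)U_i<n\alpha_i\le1$, a contradiction.
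\end{proof}

Together with Theorem~\ref{thm:constant}, this shows that the largest common bound on the ratios guaranteeing EF alone is exactly $1/n$.
For $n\ge28$, the instances of Theorem~\ref{thm:lower} are within this bound.
They therefore have EF allocations, all of which are Pareto dominated, and they have no weak EFM and PO allocation either.
So the threshold for weak EFM together with PO is also $\Theta(1/n^2)$.

\section{Conclusion}\label{sec:conclusion}
For additive mixed goods, exact envy-freeness and Pareto optimality remain compatible as long as the indivisibility ratios are at most $\frac1{n(n-1)}$, and the order of this bound cannot be improved.
The ratio, introduced to calibrate relaxations of fairness, thus also tells us when no relaxation is needed.

Several questions remain.
We have placed $n^2\alpha^*(n)$ between $1$ and $12+o(1)$, and we do not know the exact constant.
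Our rule uses a fixed point and a leximin optimization, and it would be useful to know whether an EF and PO allocation can be computed efficiently under condition~(\ref{eq:condition}), say for piecewise constant densities.
Finally, the number of goods in our lower bound grows with $n$.
With a bounded number of goods, ratios of order $1/n$ might suffice.

\end{document}
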